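# Receptive fields in robust NAS on short-range data: a tight law for $\ell_q$ attacks and undecidability for $\ell_\infty$

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust neural architecture search (NAS) chooses filter sizes, depths, activations and skip connections in order to withstand attacks. We ask how close a searched convolutional network with a linear readout can come to the most robust classifier of any kind. We allow arbitrary widths and weights, and assume that within each class, regions more than $k$ pixels apart are independent.

For $\ell_q$ attacks with $q<\infty$ and long inputs, a receptive field of $R$ pixels loses $\Theta(k/R)$ in the $q$-th power of the robust radius in the worst case. A train-free optimal transport score predicts the best radius to this accuracy. Adversarial training of the readout over random filters attains the score with a sample size independent of the number of pixels.

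For $\ell_\infty$ attacks no such law holds, even when $k=1$ and one pixel determines the clean label. The receptive field may have to cover a constant fraction of the input. When the input length is unbounded, it is undecidable, given the exact data distribution, whether a robust architecture exists. When one exists, its receptive field has no computable bound.

## 1 Introduction

Architecture has a large effect on the outcome of adversarial training. Wu et al. (2024) measured this effect on 6,466 networks. They also studied a search space of residual convolutional neural networks (CNNs) through the neural tangent kernel (NTK), with the aim of screening architectures without training them.

Their bounds concern one architecture at a time, near its initialization. They do not say whether a larger filter, or a classifier outside the search space, would tolerate a stronger attack. A search procedure needs this information in order to stop. This leads to two questions. *How large must a convolutional architecture be to compete in robustness with every classifier? Can the required size be computed from the data distribution?*

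We answer both for the CNN search space of Wu et al. (2024), on data whose class-conditional laws have dependence range $k$. At unrestricted width, the functions that a ReLU architecture in this space can approximate are determined by its receptive field $R$. The answers depend sharply on the norm of the attack.

- **A tight law for $q<\infty$.** On long inputs, if any classifier beats chance by a fixed amount at per-pixel $\ell_q$ radius $\bar\rho$, then a wide CNN has vanishing error whenever $\rho^q<\bar\rho^q-k/(R+k)$ (Theorem 1). The order $k/R$ cannot be improved by any choice of width, weights, activations or skip connections (Theorem 2).
- **A score and a training guarantee.** A sum of optimal transport costs between patches locates the best radius to that accuracy. Multi-objective adversarial training of the readout over random filters attains this score. Its width and sample size depend on the patch dimension but not on the number of pixels (Corollary 1).
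- **No locality for $q=\infty$.** Some tasks with $k=1$ and $p$ pixels are solvable at a constant radius, yet need receptive field $\Omega(\rho p)$ at each smaller radius $\rho$ (Theorem 3).
- **Undecidability for $q=\infty$.** For finitely described distributions with $k=1$ and unbounded length, no algorithm decides whether a robust architecture exists. No computable function bounds the receptive field that is needed (Theorem 4).

The theory of Wu et al. (2024) uses $\ell_2$ attacks, while their benchmark uses $\ell_\infty$ attacks. Our results show that a guarantee about architectures for the first threat model can have no counterpart for the second.

## 2 Related work

**Robust architectures and adversarial training.** Huang et al. (2023) study filter size empirically and find that larger filters do not always help. Gao et al. (2019) and Zhang et al. (2020) analyze the convergence of adversarial training near initialization. Li and Telgarsky (2023) show that shallow fully connected networks can approach the optimal adversarial risk. Li et al. (2022) and Egosi et al. (2025) bound the size or width needed for robust classification. We know of no earlier tight bound on the receptive field. Our lower bounds make the clean task easy by adding a weak copy of the label, a device used by Nakkiran (2019).

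**Optimal transport.** Bhagoji et al. (2019) and Pydi and Jog (2020) express the optimal robust error through transport. Our midpoint attack and vertex cover argument come from this line of work. The closest predecessor of Theorem 1 is the security margin of Barni and Tondi (2016), which treats i.i.d. pixels. Coupling processes block by block is classical in the theory of Ornstein's distance (Gray et al., 1975). Theorem 1 combines these ideas. The main new construction is the one behind Theorems 2–4.

**Locality and undecidability.** The weakness of local perceptrons on parity goes back to Minsky and Papert (1969). Comparison problems for probabilistic and weighted automata are undecidable (Paz, 1971; Kiefer, 2018; Chistikov et al., 2020). We borrow the arithmetic encoding of words and the amplification by repetition from that literature. Our step is to turn these comparisons into robust classification of processes with dependence range one. Bastounis et al. (2021) give computability barriers of a different kind for training stable networks.

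## 3 Receptive field guarantees under NAS

### 3.1 Problem setting

An input is a matrix $X\in[-1,1]^{d\times p}$ with $d$ channels and $p$ pixels. We write $X_I$ for the columns in $I\subseteq[p]$. A *task* has a uniform label $y\in\{\pm1\}$ and class-conditional laws $\mu_+,\mu_-$.

Perturbations are measured per entry:
$$|A|_q=\Big(\frac1{dp}\sum_{i,t}|A_{it}|^q\Big)^{1/q},\qquad |A|_\infty=\max_{i,t}|A_{it}|.$$
The robust error and its optimum over all Borel classifiers are
$$\mathrm{Err}_\rho(f)=\Pr\big[\exists Z\in[-1,1]^{d\times p}:\ |Z-X|_q\le\rho,\ yf(Z)\le0\big],\qquad \mathrm{OPT}_\rho=\inf_f\mathrm{Err}_\rho(f).$$

We use the **search space** of Wu et al. (2024), allowing any depth $L\ge2$. A channel of ones is appended to $X$ to supply biases. The networks are
$$F_1=\sigma_1(\mathcal W_1*X),\qquad F_l=\tfrac1L\sigma_l(\mathcal W_l*F_{l-1})+\alpha_{l-1}F_{l-1}\quad(2\le l<L),\qquad f(X)=\langle W_L,F_{L-1}\rangle .$$
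Convolutions have $m$ channels, odd filter size $\kappa$ and zero padding, and $\alpha_l\in\{0,1\}$. The *receptive field* is $(L-1)(\kappa-1)+1$.

**Definition 1 (Local function).** A function is *$R$-local* if $f(X)=\sum_I f_I(X_I)$, where $I$ ranges over intervals of at most $R$ pixels and the $f_I$ are Borel.

Every network with receptive field $R$ is $R$-local. Our lower bounds apply to all $R$-local functions.

**Assumption 1 (Dependence range $k$).** Under each of $\mu_+$ and $\mu_-$, the variables $X_I$ and $X_J$ are independent whenever $I,J\subseteq[p]$ are at distance greater than $k$. We call such laws and tasks *$k$-dependent*.

### 3.2 A tight law for $\ell_q$ attacks

Let $1\le q<\infty$. Cut $[p]$ into consecutive cells of length $R+k$, the last possibly shorter. Let the block $B_j$ consist of the first $R$ pixels of cell $j$, or the whole cell if it is shorter. Define the *patch transport score*
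$$\Theta_R=\frac1p\sum_j C_j,\qquad C_j=\min\ \mathbb E\,\frac1d\Big\|\frac{X^+_{B_j}-X^-_{B_j}}2\Big\|_q^q .$$
The minimum is over couplings of the two class laws on $B_j$, and $\|\cdot\|_q$ is the unnormalized entrywise norm.

**Theorem 1 (Robustness of a searched CNN).** *Let $q<\infty$ and suppose Assumption 1 holds. For $\varepsilon>0$, put $\delta_p=\exp(-\varepsilon^2p/(8R))$.*

*a) If $\rho^q\le\Theta_R-\varepsilon$, then every sufficiently wide ReLU architecture with receptive field at least $R$ contains a network with $\mathrm{Err}_\rho\le\delta_p$.*

*b) If $\rho^q\ge\Theta_R+\frac k{R+k}+\varepsilon$, then $\mathrm{OPT}_\rho\ge(1-\delta_p)/2$.*

**Remarks:** *a)* Suppose any classifier has error below $(1-\delta_p)/2$ at radius $\bar\rho$. Then a CNN has error at most $\delta_p$ whenever $\rho^q\le\bar\rho^q-\frac k{R+k}-2\varepsilon$. *b)* Stationarity is not assumed, and the skip connections are arbitrary.

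Part a) can be reached by training. Take $L=2$, odd $\kappa=R$, the ReLU activation and frozen standard Gaussian filters. Starting from $W_L=0$, run the multi-objective stochastic gradient descent of Wu et al. (2024) on the readout. Step $i$ draws a fresh example, obtains an attack $Z_i$ of radius at most $\rho$ from a fixed adversary $\mathcal A$, and takes a gradient step on
$$(1-\beta)\,\ell(y_if(X_i))+\beta\,\ell(y_if(Z_i)),\qquad \ell(u)=\log(1+e^{-u}).$$
Let $\bar f$ be uniform among the first $N$ iterates. Write $\mathrm{Err}_{\mathcal A}$ for the error under $\mathcal A$. For the worst-case adversary this equals $\mathrm{Err}_\rho$.

**Corollary 1 (Generalization bound).** *Let $\delta>0$. There are $m,A,C$ depending only on $(q,d,R,\varepsilon,\delta)$ such that the following holds with probability at least $1-\delta$ over the filters. Under the hypotheses of Theorem 1a), for every $p$, $N\ge3$ and $\beta\in[0,1]$, the step size $\gamma=1/(A^2p)$ gives*
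$$\mathbb E\big[(1-\beta)\,\mathrm{Err}_0(\bar f)+\beta\,\mathrm{Err}_{\mathcal A}(\bar f)\big]\le C\log^2N\,\Big(\frac1N+\delta_p\Big).$$

A global latent variable violates Assumption 1. If it takes finitely many values, a max–min head restores the guarantee.

**Corollary 2 (Mixtures).** *Let $q<\infty$, and let each class law be a mixture of at most $M$ laws that are $k$-dependent. Every sufficiently wide ReLU architecture with receptive field at least $R$ contains at most $M^2$ networks $f_{ab}$ such that*
$$\mathrm{Err}_\rho\big(\max_a\min_b f_{ab}\big)\le\mathrm{OPT}_{\bar\rho}+(M+1)\delta_p,\qquad \bar\rho^{\,q}=\rho^q+\frac k{R+k}+2\varepsilon .$$

One might expect the loss in Theorem 1 to decay rapidly once $R$ exceeds the dependence range. In the worst case it does not.

**Theorem 2 (The loss $k/R$ is necessary).** *For every $q\in[1,\infty)$ there is $c_q>0$ with the following property. Let $k\ge1$, $\rho\in(0,1/3]$ and $R\ge k\rho^{-q}$. For all sufficiently large $p$, there is a $k$-dependent task with $d=3$ such that:*

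*a) a linear function of one pixel has zero clean error;*

*b) every $R$-local function has $\mathrm{Err}_\rho\ge0.49$;*

*c) $\mathrm{OPT}_{\bar\rho}\le0.01$, where $\bar\rho^{\,q}=\rho^q+c_qk/R$.*

**Remark:** Consider long $k$-dependent tasks that are solvable at radius $\bar\rho\le1/3$, and let $\eta$ be below a constant depending on $q$. By Theorems 1 and 2, the worst-case receptive field needed for robustness at radius $(1-\eta)\bar\rho$ is
$$R\asymp_q\frac{k}{\eta\,\bar\rho^{\,q}} .$$

### 3.3 Non-locality and undecidability for $\ell_\infty$ attacks

From now on $q=\infty$.

**Theorem 3 (Global receptive fields are necessary).** *There is an absolute constant $c>0$ with the following property. For every $\rho\in(0,1/12]$ and $p\ge1/c$, there is a stationary $1$-dependent task with $d=3$ such that:*

*a) a linear function of one pixel has zero clean error;*

*b) every $R$-local function with $R\le c\rho p$ has $\mathrm{Err}_\rho\ge0.49$;*

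*c) $\mathrm{OPT}_{1/12}\le0.01$.*

This task depends on $p$. We next fix two stationary processes and let the task of length $p$ consist of their first $p$ pixels. The search space is then complete, in the following sense.

**Proposition 1 (Completeness of the search space).** *For two stationary ergodic processes and any $\rho>0$, exactly one of the following holds.*

*a) At every length the classes have a coupling with $|X^+-X^-|_\infty\le2\rho$ almost surely, and $\mathrm{OPT}_\rho=1/2$.*

*b) Some ReLU architecture, with width and filters independent of $p$, has readouts for which $\mathrm{Err}_\rho\to0$ as $p\to\infty$.*

It remains to decide which case holds. A *finite texture* is a process $X_t=\Phi(U_{t-1},U_t)$, where the $U_t$ are i.i.d. on a finite set with rational probabilities and $\Phi$ is a table of rational pixel values. Such a process is stationary, ergodic and $1$-dependent, and it has a finite description.

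**Theorem 4 (Undecidability of robust NAS).** *Fix a rational $\rho\in(0,1/12]$. There is a computable family of pairs of finite textures with $d=3$, each classified without clean error by a linear function of one pixel, such that every pair satisfies exactly one of the following.*

*(A) $\mathrm{OPT}_\rho=1/2$ at every length.*

*(B) A ReLU network with fixed filters has $\mathrm{Err}_{1/12}\to0$ as $p\to\infty$.*

*No algorithm decides from the description which case holds. Moreover, for pairs of type (B), let $R^\star$ be the least $R$ such that some $R$-local function has $\mathrm{Err}_\rho\le1/4$ at some length. No computable function of the description length bounds $R^\star$.*

**Remarks:** *a)* Since $\rho$ can be arbitrarily small, the best achievable radius cannot be computed within any constant factor. *b)* An algorithm given the description can compute the data law at any length, evaluate NTK scores and train networks. The theorem therefore covers train-free and training-based searches. *c)* Case (A) excludes all classifiers, so enlarging the search space does not restore decidability.

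Theorems 2–4 share one mechanism. Products of neighboring hidden signs look like independent noise, yet they carry information along an arbitrarily long interval. We arrange that the adversary can erase this information on short intervals but not on long ones. Reading it on a long interval requires computing a parity.

## 4 Conclusion

For long inputs with dependence range $k$, a wide CNN with receptive field $R$ falls short of optimal $\ell_q$ robustness by order $k/R$ in the $q$-th power of the radius, and this order is tight. Under $\ell_\infty$ attacks, the same assumption gives no computable bound on the receptive field. Any general guarantee for $\ell_\infty$ architecture search at unbounded length must therefore use more about the data than short-range dependence. Finding a natural sufficient condition remains open.

## Contents of the Appendix

- Appendix A proves Theorem 1, its corollaries and Proposition 1.
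- Appendix B develops the lower bound construction and proves Theorems 2 and 3.
- Appendix C proves Theorem 4.
- Appendix D discusses limitations.

## A Proofs of the positive results

### A.1 Some auxiliary lemmas

**Lemma 1 (Kantorovich duality; Villani, 2009, Theorem 5.10).** *Let $\nu_\pm$ be probability measures on a compact metric space, and let $c$ be a continuous cost with values in $[0,b]$. An optimal coupling exists; call its cost $C$. There are continuous functions $\varphi^\pm$, each with oscillation at most $2b$, such that*
$$\varphi^+(x)+\varphi^-(x')\le2c(x,x'),\qquad \int\varphi^+d\nu_+=\int\varphi^-d\nu_-=C .$$

This form follows by taking optimal potentials for $2c$ that are conjugate to each other. Conjugacy gives continuity and the oscillation bound. Adding opposite constants equalizes the integrals.

**Lemma 2 (Midpoint attack).** *Suppose the classes have a coupling with $\Pr[|X^+-X^-|_q\le2\rho]\ge1-\delta$. Then the two class-conditional robust errors of any classifier sum to at least $1-\delta$.*

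*Proof.* On this event, $(X^++X^-)/2$ is an admissible attack on both inputs. It is misclassified for at least one label. ∎

**Lemma 3 (Realization).** *Fix a ReLU architecture with receptive field at least $R$. Every $R$-local function with continuous summands is a uniform limit of its networks as the width grows. For the function $\frac1p\sum_tg(X_{[t,t+R-1]})$, the width and filters needed for a given accuracy do not depend on $p$.*

*Proof.* Give each layer its own group of channels, and set that layer's filters for all other output channels to zero. A group is then zero before its layer, so skip connections do not affect what the layer writes.

At position $t$, layer $l\le L-2$ stores the constant $1$ and the numbers $1+X_{i,t+o}$ for $|o|\le l(\kappa-1)/2$ with $t+o\in[p]$. These numbers are nonnegative, so ReLU copies them exactly. The factor $1/L$ is absorbed into the filters. Each number is routed through positions between $t+o$ and $t$, so padding does not interfere.

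The last convolution can therefore compute any ReLU ridge function of the pixels in its receptive field. Linear combinations of such functions are uniformly dense in the continuous functions on a cube (Leshno et al., 1993). Approximate each $f_I$ in this way and let the readout collect it at a middle position of $I$. In the translation-invariant case, the same channels serve every interval. ∎

### A.2 Proof of Theorem 1

Distinct blocks are at distance greater than $k$, so within each class they are mutually independent. On block $j$, define
$$c(x,x')=\frac1d\Big\|\frac{x-x'}2\Big\|_q^q\in[0,|B_j|],\qquad c_0(x,z)=\frac1d\|x-z\|_q^q .$$
Convexity gives $2c(x,x')\le c_0(x,z)+c_0(x',z)$ for every $z$.

**Part a).** Take $\varphi_j^\pm$ from Lemma 1. Their means equal $C_j\in[0,|B_j|]$ and their oscillations are at most $2|B_j|$. Hence $|\varphi_j^\pm|\le3|B_j|$. Set
$$g_j(z)=\max_x\big[\varphi_j^+(x)-c_0(x,z)\big],\qquad F(Z)=\frac1p\sum_jg_j(Z_{B_j}).$$
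Then $|g_j|\le3|B_j|$, and $g_j$ is Lipschitz with a constant depending only on $(q,d,R)$.

For both labels and all $x,z$,
$$y\,g_j(z)\ge\varphi_j^y(x)-c_0(x,z).$$
For $y=+1$ this is the definition of $g_j$. For $y=-1$ it follows by maximizing over $x'$ in
$$\varphi_j^+(x')-c_0(x',z)\le c_0(x,z)-\varphi_j^-(x).$$
Summing over blocks gives
$$yF(Z)\ge\frac1p\sum_j\varphi_j^y(X_{B_j})-|Z-X|_q^q. \tag{1}$$

In class $y$, the first term has mean $\Theta_R$. Its summands are independent, and their squared ranges add up to at most $4\sum_j|B_j|^2/p^2\le4R/p$. By Hoeffding's inequality, it is at least $\Theta_R-\varepsilon/2$ with probability at least $1-\delta_p$.

On this event, (1) gives $yF(Z)\ge\varepsilon/2$ for every admissible $Z$. Lemma 3 supplies a network within $\varepsilon/4$ of $F$. Its robust error in each class is at most $\delta_p$.

**Part b).** Couple the blocks optimally and independently of one another. Fill in the other pixels of each input from their conditional law given its blocks. This is a coupling of $\mu_+$ and $\mu_-$. At most a fraction $k/(R+k)$ of the pixels lie outside the blocks, so
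$$\Big|\frac{X^+-X^-}2\Big|_q^q\le\frac1p\sum_jc(X^+_{B_j},X^-_{B_j})+\frac k{R+k}.$$
By Hoeffding's inequality, the first term exceeds $\Theta_R+\varepsilon$ with probability at most $e^{-2\varepsilon^2p/R}\le\delta_p$. Lemma 2 completes the proof. ∎

### A.3 Proof of Corollary 1

**A comparator.** Choose $t_j\in B_j$ whose window covers $B_j$. Including padding and the constant channel, every window lies in a fixed compact cube on which one coordinate equals $1$. On this cube, all possible functions $g_j$ belong to one uniformly bounded, uniformly Lipschitz family determined by $(q,d,R)$.

By Arzelà–Ascoli, this family has a finite $\varepsilon/12$-net. Approximate each member of the net within $\varepsilon/12$ by a finite combination of ReLU ridge functions. Let $B$ bound the Euclidean norms of the coefficient vectors.

For $m$ large enough, with probability at least $1-\delta/2$, each of the finitely many required filters has its own sampled filter so close to it that substitution costs at most another $\varepsilon/12$. Fix this $m$. For $A$ large enough, with probability at least $1-\delta/2$, the feature vector of every window has norm at most $A$. None of these choices involves $p$ or the task.

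Let column $t_j$ of $W^\star$ be the coefficient vector for $g_j$ divided by $p$, and let the other columns vanish. Then
$$\|W^\star\|_F^2\le B^2/p,\qquad \|F_1\|_F^2\le A^2p .$$
The resulting network is within $\varepsilon/4$ of $F$. It is bounded by $4$, because $\varepsilon\le\Theta_R\le1$. It has robust margin at least $\varepsilon/4$ with probability at least $1-\delta_p$.

**Optimization.** We use the standard online argument for the logistic loss, as in Ji and Telgarsky (2020). Let $\mathcal L_i$ be the convex loss at step $i$, with $Z_i$ held fixed. Since $|\ell'|\le\min(1,\ell)$, we have $\|\nabla\mathcal L_i\|_F^2\le A^2p\,\mathcal L_i$. For any $U$, convexity and the choice of $\gamma$ give
$$\|W^{[i+1]}-U\|_F^2\le\|W^{[i]}-U\|_F^2-\gamma\mathcal L_i(W^{[i]})+2\gamma\mathcal L_i(U).$$

Take $U=\lambda W^\star$ with $\lambda=4\varepsilon^{-1}\log N$. Whatever the adversary does, $\mathbb E\mathcal L_i(U)\le1/N+(4\lambda+1)\delta_p$. Telescoping yields
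$$\frac1N\sum_{i=1}^N\mathbb E\mathcal L_i(W^{[i]})\le\frac{A^2B^2\lambda^2+2}N+2(4\lambda+1)\delta_p .$$
Example $i$ is independent of $W^{[i]}$, and $\mathbb 1\{u\le0\}\le\ell(u)/\log2$. The claim follows. ∎

### A.4 Proof of Corollary 2

Form a bipartite graph on the mixture components of the two classes. Weight each vertex by the probability of its component, so that the weights sum to one. Join a positive component $a$ to a negative component $b$ if their score $\Theta_R$ is less than $\rho^q+\varepsilon$.

Let $e_v$ be the robust error of an arbitrary classifier on component $v$ at radius $\bar\rho$. The proof of Theorem 1b) gives $e_a+e_b\ge1-\delta_p$ on every edge. Hence $(e_v+\delta_p)_v$ is a fractional vertex cover. In a bipartite graph, the minimum weights of fractional and integral vertex covers agree. Some vertex cover therefore has weight at most $\mathrm{OPT}_{\bar\rho}+\delta_p$.

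Delete this cover. If one class has no components left, use a constant classifier for the other class. Otherwise, Theorem 1a) provides a network $f_{ab}$ for every remaining pair, with robust error at most $\delta_p$ on each of its two components.

Take an input from a remaining positive component $a$. With probability at least $1-M\delta_p$, we have $\min_bf_{ab}>0$ on its whole perturbation ball. For an input from a remaining negative component $b$, we likewise have $f_{ab}<0$ for all $a$. In both cases $\max_a\min_bf_{ab}$ has the correct sign. ∎

### A.5 Proof of Proposition 1

If the couplings exist at all lengths, Lemma 2 gives $\mathrm{OPT}_\rho\ge1/2$. A constant classifier gives equality. Thus a) holds and b) fails.

Otherwise, suppose there is no such coupling at length $R$. Then the cost $(|x-x'|_\infty-2\rho)_+$ has optimal value $C>0$. Take $\varphi^\pm$ from Lemma 1 and define the continuous function
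$$g(z)=\max\{\varphi^+(x):x\in[-1,1]^{d\times R},\ |x-z|_\infty\le\rho\}.$$
We have $\varphi^+(x)+\varphi^-(x')\le0$ whenever $|x-x'|_\infty\le2\rho$. Hence $yg(z)\ge\varphi^y(x)$ whenever $|x-z|_\infty\le\rho$. Every admissible attack therefore satisfies
$$\frac yp\sum_tg(Z_{[t,t+R-1]})\ge\frac1p\sum_t\varphi^y(X_{[t,t+R-1]}).$$
The right side tends to $C$ almost surely by the ergodic theorem. Lemma 3, applied with accuracy $C/2$, gives b). ∎

## B Proofs of the lower bounds

### B.1 Masked inputs

We use at most eleven *symbols*: blank, start, end, and up to eight letters. A *source* is a class-dependent random sequence of symbols with *payloads* $V_t$. The payload is $0$ at a blank, lies in $\{\pm1\}$ at a start or letter, and lies in $[-1,1]$ at an end.

Let $s_0,\dots,s_p$ be independent fair signs, independent of the source. The *masked input* has three channels.

1. The first encodes the symbols by distinct multiples of $1/5$ in $[-1,1]$.
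2. The second equals $s_tV_t$ at a start, $s_{t-1}s_tV_t$ at a letter, $s_{t-1}V_t$ at an end, and $0$ at a blank.
3. The third equals $ya$ at every pixel, for a parameter $a\in(0,1]$.

The third channel gives the one-pixel clean classifier in Theorems 2–4.

A *run* is an interval of $[p]$ consisting of a start, then zero or more letters, then an end. Its *word* is its sequence of letters. Its *reading* is the product of the second channel over the run. The hidden signs cancel, so the reading equals the product of the payloads. The *frame* consists of the symbol sequence and the values $|V_t|$ at ends that lie in no run.

**Lemma 4 (Masking).** *The first two channels can be generated from the frame, the readings, and independent fair signs. There is one such free sign for each non-blank pixel that is not the last pixel of a run, and it gives the sign of the second channel there. The last pixel of each run is then determined by the reading.*

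*Proof.* Condition on the source. Link pixels $t$ and $t+1$ when both use $s_t$. This divides the non-blank pixels into pieces that use disjoint hidden signs. Each piece consists of an optional start, some letters, and an optional end.

In a piece without an end, read from left to right, pixel $t$ introduces the new sign $s_t$. The same holds in a run with its last pixel removed. In a piece with an end but no start, read from right to left, pixel $t$ introduces the new sign $s_{t-1}$. The multipliers of all these payloads are therefore independent and fair, whatever the source. ∎

**Lemma 5 (Attack on local functions).** *Suppose that:*

*(i) the frame has the same law in both classes;*

*(ii) given the frame, the readings are independent, and a run with word $w$ has reading law $\lambda_w^y$ in class $y$;*

*(iii) the absolute value of the reading has the same law under $\lambda_w^+$ and $\lambda_w^-$;*

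*(iv) if $|w|<T$, then $\lambda_w^\pm$ have a coupling with $|u^+-u^-|\le2r$.*

*Then there is a randomized attack that sets the third channel to zero, moves the second channel at some ends by at most $r$, and changes nothing else. Under this attack, every $R$-local function with $R\le T$ errs with probability at least*
$$\frac12-\frac1{2\sqrt{\lfloor T/R\rfloor}} .$$
*If (iv) holds for all words, every classifier errs with probability at least $1/2$.*

*Proof.* Draw a frame and its free signs. Independently for each run, draw a pair $(u^+,u^-)$ with marginals $\lambda_w^\pm$. For a *short* run, meaning $|w|<T$, use the coupling in (iv). For a *long* run, use (iii) to ensure $|u^+|=|u^-|$. Call a long run *active* if $u^-\ne u^+$. In that case $u^-=-u^+$.

Let $Z$ have this frame, these free signs and third channel zero. Give its short runs the readings $(u^++u^-)/2$ and its long runs the readings $u^+$. If all words count as short, $Z$ is an attacked sample of both classes, which proves the last claim.

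Put $K=\lfloor T/R\rfloor$. In every active run, mark the letters numbered $R,2R,\dots,KR$ with the indices $1,\dots,K$. For $\xi\in\{\pm1\}^K$, obtain $Z(\xi)$ from $Z$ by multiplying the second channel at every pixel marked $i$ by $\xi_i$. Write $\chi(\xi)=\prod_i\xi_i$.

Every long run of $Z(\xi)$ has reading $u^{\chi(\xi)}$. The free signs of $Z(\xi)$ are still fair and independent of the frame and the pairs. Restore the readings $u^{\chi(\xi)}$ in the short runs, which moves their last pixels by at most $r$, and restore the third channel. By Lemma 4, the result is an exact sample of class $\chi(\xi)$. Thus, for uniform $\xi$, the pair $(Z(\xi),\chi(\xi))$ is an attacked sample of the task.

Now condition on everything except $\xi$. Any two marked pixels are at least $R$ apart, so an interval of at most $R$ pixels contains at most one. For an $R$-local $f$, the map $\xi\mapsto f(Z(\xi))$ is therefore affine.

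Let $h(\xi)$ be its sign, with $\operatorname{sign}0=1$. Then $h$ is monotone in each coordinate, in a direction that does not depend on the other coordinates. For every $i$,
$$|\mathbb E\,h\chi|\le\Pr[\text{flipping }\xi_i\text{ changes }h]=|\mathbb E\,h\xi_i| .$$
Bessel's inequality gives $\sum_i(\mathbb E\,h\xi_i)^2\le1$, so $|\mathbb E\,h\chi|\le K^{-1/2}$. The error is at least $\Pr[h\ne\chi]\ge(1-K^{-1/2})/2$. ∎

### B.2 A source with slowly accumulating noise

Fix an integer $n\ge4$. The source is i.i.d. over pixels and uses a single letter. Each symbol is a start with probability $1/n$, an end with probability $1/n$, and a letter otherwise. The payloads are as follows.

- At a start, $V_t=1$.
- At an end, $V_t$ has density $3/4$ on $[0,1]$ and $1/4$ on $[-1,0)$.
- At a letter, $V_t=1$ in class $+$. In class $-$, it is $-1$ with probability $1/n$ and $1$ otherwise.

The masked input is stationary and $1$-dependent. A run with $j$ letters has reading density
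$$\tfrac12\big(1+b_j^y\operatorname{sign}u\big)\ \text{ on }[-1,1],\qquad b_j^+=\tfrac12,\qquad b_j^-=\tfrac12(1-2/n)^j. \tag{2}$$
Conditions (i)–(iii) of Lemma 5 hold.

**Lemma 6.** *This source has the following properties.*

*a) Condition (iv) holds for every $T$, with $r=T/n$.*

*b) In a segment of $3n$ pixels, let $\mathcal E$ be the event that a run starts in the first $n$ pixels and has between $n$ and $2n-1$ letters. Then $\Pr[\mathcal E]\ge2^{-8}$. Given $\mathcal E$, the mean reading of this run is $1/4$ in class $+$ and at most $e^{-2}/4$ in class $-$.*

*c) Under any coupling of the classes on such a segment, the first two channels differ somewhere by more than $1/6$ with probability at least $c_*:=2^{-8}/50$.*

*Proof.* a) The distribution functions in (2) differ by at most $(1-(1-2/n)^j)/4\le j/(2n)$. Both densities are at least $1/4$, so the quantile functions differ by at most $2j/n$.

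b) The $n^2$ choices of starting point and length give disjoint events. Each has probability at least $n^{-2}(1-2/n)^{2n}\ge2^{-8}n^{-2}$. The mean of (2) is $b_j^y/2$.

c) Let $Y$ be the reading on $\mathcal E$ and zero otherwise. Let $\pi$ be the probability in the statement. If the two channels agree within $1/6$, then the symbols agree, the signs at starts and letters agree, and the readings differ by at most $1/6$. Hence
$$\tfrac14(1-e^{-2})\Pr[\mathcal E]\le\mathbb E[Y^+-Y^-]\le\tfrac16\Pr[\mathcal E]+2\pi .$$
This gives $\pi\ge\Pr[\mathcal E]/50$. ∎

### B.3 Proof of Theorem 2

Let $c_1=c_*12^{-q}/9$, and choose an integer $\Lambda\ge1$ with $\Lambda^{-q}\le c_1/4$. Put
$$h=\lceil k/2\rceil,\qquad R'=\lceil R/h\rceil+1,\qquad T=10^4R',\qquad n=\Lambda T.$$
Since $R\ge k$, we have $R/k\le R'\le4R/k$. Define $a$ by
$$a^q/3=\rho^q-\Lambda^{-q}/n.$$
Then $a\in(0,1]$, because $1/n<k/R\le\rho^q$ and $3\rho^q\le1$.

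Take the masked input of Appendix B.2, repeat each pixel $h$ times, and truncate to length $p$. Pixels more than $k\ge2h-1$ apart come from original pixels at least two apart. The task is therefore $k$-dependent. Part a) uses the third channel.

**Part b).** An $R$-local function of the repeated input is an $R'$-local function of the original input. Lemmas 5 and 6a) give an attack that moves ends by at most $1/\Lambda$ and causes error at least $0.495$.

The fraction of pixels that are ends tends to $1/n$ in probability. With probability tending to one, the attack therefore satisfies
$$|Z-X|_q^q\le a^q/3+\Lambda^{-q}/n=\rho^q .$$
Hence $\mathrm{Err}_\rho\ge0.49$ for large $p$, uniformly over $R$-local functions.

**Part c).** Consider the score with a much larger block length $R_1$. A full block contains at least $R_1/(3nh)-2$ disjoint, fully repeated segments of $3n$ original pixels. Under any coupling, Lemma 6c) shows that the first two channels of each segment contribute at least $c_*h12^{-q}/3$ to the transport cost. The third channel contributes $R_1a^q/3$. Therefore
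$$\liminf_{R_1\to\infty}\ \liminf_{p\to\infty}\ \Theta_{R_1}\ge\frac{a^q}3+\frac{c_1}n\ge\rho^q+\frac{3c_1}{4n}.$$

Fix $R_1$ such that $\Theta_{R_1}\ge\rho^q+c_1/(2n)$ for all large $p$. Theorem 1a), with $\varepsilon=c_1/(4n)$, gives error tending to zero at radius $(\rho^q+c_1/(4n))^{1/q}$. Since $n\le4\cdot10^4\Lambda R/k$, we may take $c_q=c_1/(16\cdot10^4\Lambda)$. ∎

### B.4 Proof of Theorem 3

Use the source of Appendix B.2 with $a=\rho$ and $n=\lfloor p/C\rfloor$, where $C$ is a large absolute constant. Taking $c$ small ensures $n\ge4$. Part a) again uses the third channel.

**Part b).** Put $T=\lfloor\rho n\rfloor$. By Lemma 6a), the attack of Lemma 5 has $\ell_\infty$ radius at most $\rho$. If $c$ is small enough in terms of $C$, then $R\le c\rho p$ implies $T\ge10^4R$. The error is at least $0.495$.

**Part c).** Take $\lfloor p/(3n+1)\rfloor$ segments of $3n$ pixels, separated by single pixels. They are independent given the class.

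After an attack of radius $1/12$, rounding recovers every symbol and every sign at a start or letter. It therefore recovers each event $\mathcal E$, and recovers the corresponding reading $Y$ within $1/12$. Let $f$ be the sum, over segments where $\mathcal E$ occurs, of the recovered reading minus $1/7$. For every attack,
$$yf(Z)\ge\sum_{\text{segments}}\mathbb 1_{\mathcal E}\Big(y\big(Y-\tfrac17\big)-\tfrac1{12}\Big).$$

The summands are bounded by $2$. Both $\frac14-\frac17-\frac1{12}$ and $\frac17-\frac{e^{-2}}4-\frac1{12}$ exceed $1/50$. By Lemma 6b), each summand has mean at least $c_*$. There are at least $\lfloor C/4\rfloor$ summands, so Hoeffding's inequality gives error at most $0.01$ when $C$ is large. ∎

## C Proof of undecidability

We reduce from Post's correspondence problem with seven pairs. An instance consists of two morphisms $\tau_1,\tau_2:\{1,\dots,7\}^*\to\{1,2\}^*$. A *solution* is a nonempty word $w$ with $\tau_1(w)=\tau_2(w)$. The existence of a solution is undecidable (Matiyasevich and Sénizergues, 2005). Let $T$ be the length of a shortest solution, with $T=\infty$ if there is none.

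### C.1 An auxiliary lemma

Call a function on words *representable* if it has the form
$$w_1\cdots w_j\mapsto\iota^\top G_{w_1}\cdots G_{w_j}\omega,$$
where all vectors and matrices have nonnegative integer entries. Direct sums and Kronecker products show that sums and pointwise products of representable functions are effectively representable.

**Lemma 7.** *From an instance, one can compute representable functions $P,Q$ on words over $\{1,\dots,7,\#\}$ such that:*

*a) $P(w)\le Q(w)$ whenever $|w|<T$;*

*b) if $T<\infty$, then for every $D>0$ some word satisfies $P(w)>D\,Q(w)$.*

*Proof.* Let $A_i(w)$ be the integer with base-$3$ expansion $\tau_i(w)$. The digits are nonzero, so $A_1(w)=A_2(w)$ exactly when $\tau_1(w)=\tau_2(w)$. For a letter $x$,
$$A_i(wx)=3^{|\tau_i(x)|}A_i(w)+A_i(x).$$
Thus $A_i$ is representable in dimension two. The indicator of nonempty words is also representable. Hence so are
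$$P_0=(2A_1A_2+1)\,\mathbb 1\{w\text{ is nonempty}\},\qquad Q_0=A_1^2+A_2^2 .$$
Both vanish on the empty word. On nonempty words, $Q_0-P_0=(A_1-A_2)^2-1$. Therefore $P_0(w)>Q_0(w)$ exactly when $w$ is a solution.

In each of the two representations, add the matrix $G_\#=\omega\iota^\top$. For words $v_1,\dots,v_r$ without $\#$, the resulting functions satisfy
$$P(v_1\#\cdots\#v_r)=\prod_iP_0(v_i),\qquad Q(v_1\#\cdots\#v_r)=\prod_iQ_0(v_i).$$
If the whole word is shorter than $T$, no $v_i$ is a solution, which gives a). Repeating one solution sufficiently many times gives b). ∎

### C.2 Proof of Theorem 4

**The textures.** Taking a direct sum, represent $P$ and $Q$ with a common initial vector $\iota$, common matrices $G_x$, and final vectors $\omega_P,\omega_Q$. Let $b=\lceil1/\rho\rceil$, and let $\mathcal V$ be the set of multiples of $1/b$ in $[-1,1]$.

Let the states $H_t$ be i.i.d. and uniform on the index set of the matrices. Given these states, generate the source of class $y$ independently at each pixel $t$ according to the following table.

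| Symbol | Payload | Probability |
|---|---|---|
| start | $1$ | $\eta\,\iota(H_t)$ |
| letter $x$ | $1$ | $\eta\,G_x(H_{t-1},H_t)$ |
| end | $v\in\mathcal V$ | $\eta\,\big(\omega_Q(H_{t-1})+\mathbb 1\{v=y\}\,\omega_P(H_{t-1})\big)$ |
| blank | $0$ | the remainder |

Here $\eta>0$ is a rational number small enough that the remainder is always nonnegative. Form the masked input with $a=\rho$.

Let $U_t$ consist of $H_t$, the sign $s_t$, and a finite uniform variable that implements the rational probabilities in the table. Pixel $t$ is a function of $(U_{t-1},U_t)$. Both classes are therefore finite textures, computable from the instance.

**The reading laws.** The probability of a source sequence is an average, over the states, of a product of table entries. Suppose a run with word $w$ occupies $[t,t']$. Its entries involve only $H_t,\dots,H_{t'-1}$, and no other entries involve these states. Summing over these states gives the factor
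$$\eta^{|w|+2}\big(Q(w)+\mathbb 1\{v=y\}P(w)\big),$$
where $v$ is the final payload, which is also the reading. Given the frame, the readings are thus independent, with
$$\lambda_w^y=\frac{P(w)\,\delta_y+Q(w)\sum_{v\in\mathcal V}\delta_v}{P(w)+|\mathcal V|\,Q(w)} . \tag{3}$$
Words with zero denominator never occur as runs.

Changing the class only negates the payloads at ends, in law. The frame therefore has the same law in both classes, and $\lambda_w^-$ is the mirror image of $\lambda_w^+$. This verifies (i)–(iii) of Lemma 5.

Suppose $|w|<T$, so that $P(w)\le Q(w)$. In the numerator of $\lambda_w^-$, simultaneously move mass $P(w)$ from every grid point $v<1$ to $v+1/b$. Each grid point has enough mass, and the result is the numerator of $\lambda_w^+$. No mass moves farther than $1/b\le\rho$. Hence (iv) holds with $r=\rho$, and the attack of Lemma 5 has $\ell_\infty$ radius at most $\rho$.

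**Instances without a solution.** Here (iv) holds for every word. Lemma 5 gives $\mathrm{OPT}_\rho=1/2$ at every length, which is case (A).

**Instances with a solution.** By Lemma 7b), choose $w$ with $P(w)>|\mathcal V|\,Q(w)$. By (3), the mean reading exceeds $1/2$ in class $+$ and is below $-1/2$ in class $-$. At length $|w|+2$, the whole input is a run with word $w$ with positive probability.

Suppose the classes had a coupling within $\ell_\infty$ distance $1/6$ at this length. Their symbols would agree, as would their signs at starts and letters. On the event above, their readings would then differ by at most $1/6$, contradicting the means. Proposition 1 at radius $1/12$ now gives case (B).

The two cases exclude each other because $\rho\le1/12$. An algorithm distinguishing them would decide Post's correspondence problem.

**The receptive field.** Suppose $T<\infty$ and $R\le T/5$. By Lemma 5, every $R$-local function, at every length, has
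$$\mathrm{Err}_\rho\ge\frac12-\frac1{2\sqrt5}>\frac14 .$$
Hence $T<5R^\star$. A computable bound on $R^\star$ would give a computable bound on the shortest solution of every solvable instance. Exhaustive search would then decide Post's correspondence problem, a contradiction. ∎

## D Limitations

The results concern the one-dimensional convolutions of Wu et al. (2024). The receptive field lower bounds require a linear readout, and do not cover global attention or arbitrary nonlinear heads. They use worst-case distributions, so they do not show that natural images need large receptive fields.

The positive results impose no limit on width. The constants in Corollary 1 are independent of $p$, but we do not bound their growth in the patch dimension $dR$. We also do not claim that the score or a worst-case attack can be computed efficiently.

Theorem 4 needs unbounded input length, and the length at which case (B) becomes visible has no computable bound either. Theorem 3 is the corresponding obstruction at a prescribed finite length.
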